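\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\def\Om{\Omega}
\def\cO{\mathcal{O}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cY{\mathcal{Y}}
\def\cH{\mathcal{H}}
\def\R{\mathbb{R}}
\def\ev{\mathbf{e}}
\def\oy{\overline{y}}
\def\os{\overline{s}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Curl}{Curl}

\title[The sign of the buoyancy and exact controllability]
{On the sign of the buoyancy and the exact controllability of Boussinesq-like systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We exhibit an obstruction to the exact controllability of viscous incompressible flows that persists for all control times and all control sizes. The setting is that of strong solutions in a smooth bounded domain of $\R^2$ or $\R^3$ with no-slip walls, with bounded controls acting away from the boundary. A force with values in a closed convex cone that contains no line cannot steer any other state onto a given smooth free trajectory. The same is true of a nonnegative heat source in the classical Boussinesq system. For an analytic equation of state vanishing to order $k$ at the wall temperature, we prove that a heat source of arbitrary sign gives local exact controllability to the isothermal trajectories if and only if $k$ is odd. When $k$ is even, as for water at its density maximum, no moving state can be brought exactly to rest.
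\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper, $\Om\subset\R^N$ ($N=2$ or $3$) is a bounded connected open set with $C^\infty$ boundary, $\cO$ is a nonempty open set with $\overline{\cO}\subset\Om$, and $T>0$. We write $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$. The positive constants $C$ and $c$ may change from line to line.

The controlled system is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=v1_\cO+F(s),\quad \nabla\cdot y=0&\text{in }Q,\\[2pt]
s_t-\Delta s+(y\cdot\nabla)s=w1_\cO+f(s)&\text{in }Q,\\[2pt]
y=0,\quad s=0&\text{on }\Sigma,\\[2pt]
y(\cdot,0)=y_0,\quad s(\cdot,0)=s_0&\text{in }\Om,
\end{array}
\right.
\end{equation}
where
\[
F\in C^2(\R^n;\R^N),\qquad f\in C^2(\R^n;\R^n),\qquad F(0)=0,\qquad f(0)=0 .
\]
Here $y$ is the velocity of a fluid and $p$ is its pressure. The vector $s\in\R^n$ collects the temperature and the concentrations of some solutes, $F$ is the buoyancy and $f$ accounts for reactions. The controls are the force $v$ and the source $w$. For $n=0$ we have the Navier--Stokes equations, for $n=1$ the Boussinesq system with a general equation of state, and for $n=2$ the system studied by Fern\'andez-Cara and Souza \cite{FS}.

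Let $\mathbf H$ and $\mathbf V$ be the closures in $L^2$ and $H^1$ of the solenoidal fields in $C_c^\infty(\Om)^N$. Unless otherwise stated, the controls belong to $L^\infty$ and the data belong to $\mathbf V\times(H^1_0(\Om)\cap L^\infty(\Om))^n$. By a \emph{solution} we mean a strong one: $s$ is bounded and the components of $(y,s)$ lie in
\[
\cY(0,T)=H^1(0,T;L^2(\Om))\cap L^2(0,T;H^2(\Om))\cap C([0,T];H^1_0(\Om)).
\]
A \emph{trajectory} is a solution $(\oy,\os)\in C^\infty(\overline Q)$ with $v=0$ and $w=0$. It is \emph{isothermal} if $\os\equiv0$, in which case $\oy$ is any smooth free Navier--Stokes flow. We fix a trajectory and ask whether the controls can achieve
\begin{equation}\label{goal}
y(\cdot,T)=\oy(\cdot,T),\qquad s(\cdot,T)=\os(\cdot,T).
\end{equation}

It is shown in \cite{FS} that buoyancy can replace two components of $v$ when $F'$ has rank two along the target. For $N=3$, it can replace all of $v$ when, in addition, $F$ is linear, $f=0$ and the control region touches a suitable part of the wall. That paper asks for more general laws $F$ allowing $v\equiv0$. We will see that, for isothermal targets, the rank may well be zero, and that what matters is the sign of $F$.

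The first result isolates the obstruction. We suppose that
\begin{equation}\label{lin}
f\equiv0\quad\text{and}\quad F(s)=Gs\ \text{ for a constant matrix }G,
\end{equation}
and that, for some unit vector $\ev$ and some $a\in(0,1]$, one of the following holds a.e.\ in $\cO\times(0,T)$:
\begin{equation}\label{cone}
\text{(a)}\ \ w=0\ \text{ and }\ v\cdot\ev\ge a|v|;\qquad\qquad
\text{(b)}\ \ v=0\ \text{ and }\ (Gw)\cdot\ev\ge a|w|.
\end{equation}

\begin{theorem}\label{teo1}
Let $n\ge0$ and assume \eqref{lin} and \eqref{cone}. If a solution to \eqref{sys} satisfies \eqref{goal}, then $(y,s)\equiv(\oy,\os)$ in $Q$ and the controls vanish.
\end{theorem}

Case (b) covers the classical Boussinesq system with a source $w\ge0$. It also covers the law $F=s_1\ev_N+s_2\mathbf h$ of \cite[Theorem 1.1]{FS}, with $\ev_N$ and $\mathbf h$ independent, whenever $w_1$ and $w_2$ each keep a fixed sign.

In the second result the control $w$ is unconstrained, and the sign comes from the buoyancy. We suppose that, for some unit vector $\ev$, some $a\in(0,1]$ and some integer $k\ge2$,
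\begin{equation}\label{even}
F(s)\cdot\ev\ge a|s|^k\quad\text{and}\quad |F(s)|\le a^{-1}|s|^k\quad\text{for $s$ near }0 .
\end{equation}

\begin{theorem}\label{teo2}
Assume \eqref{even}, $\os\equiv0$ and $v\equiv0$. If a solution to \eqref{sys}, with any bounded control $w$, satisfies \eqref{goal}, then $(y,s)\equiv(\oy,0)$ in $Q$.
\end{theorem}

For the converse, we suppose that
\begin{equation}\label{odd}
\begin{array}{c}
F(s)=b(s)\ev,\ \text{ where $|\ev|=1$ and $b$ is real analytic near $0$}\\
\text{and takes both signs in every neighborhood of $0$.}
\end{array}
\end{equation}

\begin{theorem}\label{teo3}
Assume \eqref{odd} and $\os\equiv0$. There is $\eps_0>0$ such that, if
\[
\|y_0-\oy(\cdot,0)\|_{H^1}+\|s_0\|_{H^1}+\|s_0\|_{L^\infty}\le\eps_0,
\]
then \eqref{goal} can be achieved with $v\equiv0$ and a bounded control $w$, whose norm tends to zero with the left-hand side. If moreover $b(\R^n)=\R$, then \eqref{goal} can be achieved with $v\equiv0$ from $(y_0,0)$ for every $y_0\in\mathbf V$.
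\end{theorem}

This leads to two necessary and sufficient conditions. Neither depends on $T$ or $\cO$.

\begin{corollary}\label{cor}
\emph{(i)} Let $n=1$, $v\equiv0$ and $F(\theta)=b(\theta)\ev$, where $b$ is analytic near $0$ and has a zero of order $k$ there. Then \eqref{sys} is locally exactly controllable to a given isothermal trajectory if and only if $k$ is odd. If $b(\theta)=\theta^k$ and $s_0=0$, every $y_0\in\mathbf V$ can be steered to the trajectory when $k$ is odd, and no $y_0\ne\oy(\cdot,0)$ can when $k$ is even.

\emph{(ii)} Let $n=0$ and let $v$ be constrained to a closed convex cone $\mathcal K\subset\R^N$. If $\mathcal K$ contains a line, every $y_0\in\mathbf V$ can be steered to $\oy$. Otherwise, no $y_0\ne\oy(\cdot,0)$ can.
\end{corollary}

Part (i) follows from Theorems \ref{teo2} and \ref{teo3}. The positive half of (ii) is known \cite[Theorem 1.5 and Proposition 3.2]{HLZZ}. The negative half follows from Theorem \ref{teo1}, since a closed convex cone without lines lies in some set $\{v\cdot\ev\ge a|v|\}$. The case $b(\theta)=\theta^2$ is the usual model for water near $4^\circ$C \cite{Ve}, here with the walls kept at that temperature.

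Earlier results on the Boussinesq system with few controls \cite{FGIP,FS,Ca,HS} rely on a nonzero linear coupling. For the Navier--Stokes equations, Coron and Lissy \cite{CL} obtained local null controllability with one component of the force. Global results with no-slip walls have appeared very recently in \cite{HLZ,HLZZ}; the second of these papers attributes the theorem on scalar interior forces to Liao, L\"u, Wang and Zhang. Corollary \ref{cor}(ii) shows that the line of admissible forces in these results cannot be replaced by a cone without lines, however wide.

Sign constraints on controls go back to Brammer \cite{Br} in finite dimension; see \cite{PZ} for heat equations. A distinction between odd and even couplings is known for reaction--diffusion systems \cite{CGR}, where the even case is excluded by the maximum principle. The Stokes system has no such principle, and the obstruction found here has another source, the no-slip condition. The analogue of Theorem \ref{teo1} is false both for the heat equation and for the Stokes system with slip walls (Section \ref{walls}).

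Section \ref{S2} contains the main tool: approximate adjoint states that equal a uniform flow away from the wall and grow extremely fast in time. They give a three-time inequality, from which we deduce Theorem \ref{teo1} in Section \ref{S3} and Theorem \ref{teo2} in Section \ref{S4}. The weights are borrowed from the theory of backward uniqueness \cite{LM,ESS}. Theorem \ref{teo3} is proved in Section \ref{S5}. There we use two results and a wave construction from the preprint \cite{HLZZ}, on which Theorems \ref{teo1} and \ref{teo2} do not depend. Section \ref{S6} gathers comments and open questions, and the Appendix proves two elementary Carleman estimates.

\section{Some preliminary results}\label{S2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Om)$. Under \eqref{lin}, the difference $U=(u,z)=(y-\oy,s-\os)$ satisfies
\begin{equation}\label{diff}
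\cL U:=U_t+\cA U+\mathcal B(t)U=P\big(g-(u\cdot\nabla)U\big)
\end{equation}
with $g=(g_1,g_2)=(v1_\cO,w1_\cO)$. Here $P$ is the orthogonal projection onto $\cH=\mathbf H\times L^2(\Om)^n$, $\cA=-P\Delta$ with Dirichlet conditions, and
\[
\mathcal B(t)U=P\big(\nabla\cdot(\oy\otimes u+u\otimes\oy)-Gz,\ \nabla\cdot(z\otimes\oy+\os\otimes u)\big).
\]
We extend $\oy$ and $\os$ smoothly to $t\le T+1$. For $Z=(\varphi,\psi)$ with values in $D(\cA)$, the adjoint is $\cL^*Z=PL^*Z$, where
\begin{gather*}
L^*Z=\big(-\varphi_t-\Delta\varphi-R(\varphi,\psi),\ -\psi_t-\Delta\psi-(\oy\cdot\nabla)\psi-G^{T}\varphi\big),\\
R(\varphi,\psi)=(\nabla\varphi+\nabla\varphi^T)\oy+\textstyle\sum_j\os_j\nabla\psi_j .
\end{gather*}
Both $\mathcal B(t)$ and its adjoint are uniformly bounded from $D(\cA^{1/2})$ to $\cH$.

Suppose that $g\in L^\infty(0,T;L^2)$ and that $U\in\cY(0,T)$ solves \eqref{diff}. Then $\|(u\cdot\nabla)U\|\le C\|\cA U\|^{1/2}$, and repeated use of maximal regularity gives
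\begin{equation}\label{reg}
U\in W^{1,p}(T_0,T;L^2)\cap L^p(T_0,T;H^2)\qquad\text{for all }p<\infty,\ T_0>0 .
\end{equation}
In particular, $U\in C^\alpha(\overline\Om\times[T_0,T])$ for some $\alpha>0$.

Let $d(x)=\operatorname{dist}(x,\partial\Om)$ and $\Om_\rho=\{x\in\Om:d(x)<\rho\}$. We fix $\rho>0$ so small that $\overline{\Om_{5\rho}}$ is covered by smooth normal coordinates and does not meet $\overline\cO$.

Given a time $t_*\le T$, a number $r>0$ and an integer $m$, set
\[
J=(t_*-r,\,t_*+3r),\qquad \sigma(t)=t_*+4r-t,\qquad W(t)=\sigma(t)^{-m-1/2}.
\]
Thus $r<\sigma<5r$ on $J$, and $W$ changes by a bounded factor on intervals of length $r/m$.

Let $\eta>0$ be given. We say that a statement holds \emph{for admissible $(r,m)$} if there are $r_0,\delta>0$ such that it holds whenever $t_*$ is close to $T$ and
\begin{equation}\label{adm}
0<r\le r_0,\qquad r^{-\eta}\le m\le e^{\delta/r}.
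\end{equation}
In this regime $m$ is as large as we wish and $1/r\le m^{1/\eta}$. Also, $e^{-c/r}\le m^{-M}$ for any prescribed $c$ and $M$. Constants, including the exponent in $m^C$, may depend on $\eta$ and $M$, but never on $(t_*,r,m)$.

\begin{proposition}\label{test}
Let $|\ev|=1$ and $M>0$. For admissible $(r,m)$, there is a smooth $Z=(\varphi,\psi)$ on $\overline\Om\times\overline J$, with $\nabla\cdot\varphi=0$ and $Z=0$ on $\partial\Om$, such that
\begin{gather}
Z=W(t)\Big(\ev,\ -\frac{\sigma(t)}{m-1/2}\,G^T\ev\Big)\quad\text{in }(\Om\setminus\Om_\rho)\times J,\label{Z1}\\
|Z|+|\nabla Z|\le m^2r^{-1}W,\qquad \|\cL^*Z(t)\|\le m^{-M}W(t).\label{Z2}
\end{gather}
\end{proposition}

\begin{proof}
Let $Z^0$ be the right-hand side of \eqref{Z1}. Then $L^*Z^0=(-W'\ev,0)$, which is annihilated by $P$. We will subtract a boundary layer from $Z^0$.

\smallskip\noindent$\bullet$ \emph{The profiles.} For integers $j\ge-m$, let
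\[
h_j(d,t)=\frac{(-4)^m m!}{(2m)!}\,\partial_d^{2m+j}\big(\sigma^{-1/2}e^{-d^2/4\sigma}\big).
\]
Then $\partial_dh_j=h_{j+1}$ and $-\partial_th_j=h_{j+2}$. At $d=0$ we have
\begin{equation}\label{traces}
h_0=W,\qquad h_{-2}=-\frac{\sigma W}{m-1/2},\qquad h_j=0\ \text{ for odd }j .
\end{equation}
Cram\'er's inequality $|H_l(x)|\le 2^{l/2}\sqrt{l!}\,e^{x^2/2}$ for the Hermite polynomials \cite{In} gives
$|\partial_d^le^{-d^2/4\sigma}|\le\sqrt{l!}\,(2\sigma)^{-l/2}e^{-d^2/8\sigma}$. Since $2^mm!/\sqrt{(2m)!}\le Cm^{1/4}$, we obtain
\begin{equation}\label{herm}
|h_j|\le C_j\,m^{1/4}(m/r)^{j/2}\,W\,e^{-d^2/(40r)}\qquad\text{on }J .
\end{equation}

\smallskip\noindent$\bullet$ \emph{A formal solution.} We use a progressing wave expansion in the manner of Hadamard. Let $\cS^j$ be the space of formal series $\sum_{i\le j}A_ih_i$, where the $h_i$ are treated as symbols and the $A_i$ are smooth on $\overline{\Om_\rho}\times[0,T+1]$. Derivatives act termwise by
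\[
\partial_{x_l}(Ah_i)=(\partial_{x_l}d)Ah_{i+1}+(\partial_{x_l}A)h_i,\qquad -\partial_t(Ah_i)=Ah_{i+2}-A_th_i .
\]
These operations commute. They do not involve $(t_*,r,m)$, and on finite sums they agree with true differentiation. As $|\nabla d|=1$, the map $\Delta:\cS^j\to\cS^{j+2}$ is bijective, and
\begin{equation}\label{heat}
(-\partial_t-\Delta)(Ah_i)=-(2\partial_dA+A\Delta d)\,h_{i+1}-(A_t+\Delta A)\,h_i,\qquad \partial_d=\nabla d\cdot\nabla .
\end{equation}

For a skew-symmetric matrix field $\Psi$ and a vector field $X$, put $(\Div\Psi)_i=\sum_l\partial_l\Psi_{il}$ and $(\Curl X)_{il}=\partial_lX_i-\partial_iX_l$. Then $\Div\Psi$ is solenoidal and $\Div\Curl X=\Delta X-\nabla(\nabla\cdot X)$. We look for $(\Psi,\Theta)=\sum_{i\le0}A_ih_i$, with $\Psi$ skew-symmetric and $\Theta$ valued in $\R^n$, such that
\begin{equation}\label{formal}
\begin{aligned}
(-\partial_t-\Delta)\Psi&=\Curl\Delta^{-1}R(\Div\Psi,\Theta),\\
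(-\partial_t-\Delta)\Theta&=(\oy\cdot\nabla)\Theta+G^T\Div\Psi .
\end{aligned}
\end{equation}
Applying $\Div$ to the first equation, we see that \eqref{formal} implies
\begin{equation}\label{formal2}
L^*(\Div\Psi,\Theta)+(\nabla\pi,0)=0,\qquad \pi=\Delta^{-1}\nabla\cdot R(\Div\Psi,\Theta)\in\cS^1 .
\end{equation}

The right-hand side of \eqref{formal} maps $\cS^j$ into $\cS^{j+1}$ and multiplies the leading coefficient by a smooth matrix $\mathsf M(x,t)$. By \eqref{heat}, the coefficient of $h_{i+1}$ in \eqref{formal} therefore reads
\[
2\partial_dA_i+(\Delta d+\mathsf M)A_i=\text{a smooth function determined by }A_0,A_{-1},\dots,A_{i+1},
\]
with right-hand side zero for $i=0$. This is a linear ODE along the normals. It determines $A_0,A_{-1},\dots$ successively once their values on $\partial\Om$ are given.

Let $\Psi^0=(\ev\otimes x-x\otimes\ev)/(N-1)$, so that $\Div\Psi^0=\ev$. Set $B_0=(\Psi^0,0)$, $B_{-2}=(0,G^T\ev)$ and $B_i=0$ otherwise. We prescribe
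\begin{equation}\label{bc}
A_i=B_i\quad\text{and}\quad A_{i-1}=\partial_d(B_i-A_i)\quad\text{on }\partial\Om,\qquad i=0,-2,-4,\dots
\end{equation}

\smallskip\noindent$\bullet$ \emph{Truncation.} Let $K\ge3$ be odd, and let $\Psi^K$, $\Theta^K$ and $\pi^K$ be the functions obtained by keeping the terms with $i\ge-K$. By \eqref{traces} and \eqref{bc}, the pair $(\Psi^K,\Theta^K)$ has the same trace and the same normal derivative on $\partial\Om$ as $h_0(0,t)B_0+h_{-2}(0,t)B_{-2}$. Take a smooth $\vartheta(d)$ equal to $1$ for $d\le\rho/2$ and to $0$ for $d\ge\rho$, and define
\[
Z=\big(\Div(W\Psi^0-\vartheta\Psi^K),\ h_{-2}(0,t)G^T\ev-\vartheta\Theta^K\big).
\]
Then $\varphi$ is solenoidal, $Z=0$ on $\partial\Om$, and \eqref{Z1} holds. By \eqref{herm}, $|Z|+|\nabla Z|\le C_Km^{5/4}r^{-1}W$, which gives the first bound in \eqref{Z2}.

The discarded terms lie in $\cS^{-K-1}$. Hence, after truncation, the left-hand side of \eqref{formal2} is a finite sum of terms $Ah_i$ with $i\le2-K$. The derivatives of $\vartheta$ are supported in $\{d\ge\rho/2\}$. Consequently
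\[
\big|L^*Z+(W'\ev-\nabla(\vartheta\pi^K),0)\big|\le C_K\Big(m^{1/4}(m/r)^{1-K/2}+(m/r)^2e^{-\rho^2/(160r)}\Big)W .
\]
The second bound in \eqref{Z2} follows by fixing $K$ large and then taking $\delta$ and $r_0$ small.
\end{proof}

We will also need the following Carleman estimates, proved in the Appendix. The norms are those of $L^2(\Om\times J)$, and the functions belong to $\cY(J)$ and vanish for $t$ near the endpoints of $J$.

\begin{proposition}\label{carl}
Let $k\ge1$ and $M>0$, and let $\zeta\in C^\infty(\overline\Om)$ be constant near $\partial\Om$. Put $\varrho=W^{1/k}m^{M\zeta}$. For admissible $(r,m)$, every $\cH$-valued $\widetilde U$ and every scalar $q$ satisfy
\begin{gather}
\|W\widetilde U\|_{L^2}\le C\,r\,m^{-1/2}\|W\cL\widetilde U\|_{L^2},\label{carl1}\\
\|\varrho q\|_{L^2}+\|\varrho\nabla q\|_{L^2}\le C\,r^{1/2}\|\varrho(q_t-\Delta q)\|_{L^2}.\label{carl2}
\end{gather}
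\end{proposition}

\section{Proof of Theorem \ref{teo1}}\label{S3}

We prove a slightly more general statement, in which $g$ need not vanish near the wall. Let $U\in\cY(0,T)$ solve \eqref{diff} with $g\in L^\infty(0,T;L^2)$ and $U(T)=0$. We extend $U$ and $g$ by zero for $t>T$, which preserves the equation.

Choose $\chi\in C_c^\infty(t_*-r/2,t_*+2r)$ with $0\le\chi\le1$, $\chi=1$ on $[t_*-r/4,t_*+r]$ and $|\chi'|\le C/r$. For a given $\beta\in(0,1]$, set
\begin{gather*}
E(t)=\int_t^\infty\big(\|U\|+\|g\|_{L^1(\Om)}\big),\qquad X=\int_J\chi W\|U\|,\qquad Y=\int_J\chi W\|g\|_{L^1(\Om)},\\
\cR=W(t_*-r/4)+W(t_*+3r)\,E(t_*+r)^\beta .
\end{gather*}
Since $W$ is increasing, we have $\int_J|\chi'|W\|U\|\le Cr^{-1}\cR$.

\begin{proposition}\label{BU}
Assume that, for $t$ close to $T$, the pair $(g_1,g_2)$ satisfies a.e.\ in $\Om$ one of the conditions imposed on $(v,w)$ in \eqref{cone}. Assume also that there is $\beta\in(0,1]$ such that, for all $\eta,M>0$ and for admissible $(r,m)$,
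\begin{equation}\label{wall}
Y_\rho:=\int_J\chi W\|g\|_{L^1(\Om_\rho)}\le m^{-M}Y+m^C\cR .
\end{equation}
Then $U$ and $g$ vanish for all $t$ close to $T$.
\end{proposition}

\begin{proof}
Put $\iota=1$ in case (a) and $\iota=2$ in case (b). For $t<T$ close to $T$,
\begin{equation}\label{rate}
\|u(t)\|_{L^\infty}\le C(T-t)^\alpha,\qquad \|u(t)\|\le C(T-t)^{\iota-1/10}.
\end{equation}
The first bound, and the second in case (a), follow from \eqref{reg}. In case (b), the only source in the equation for $u$ is $Gz\in W^{1,p}(T_0,T+1;L^2)$. Moreover $u$ is bounded in $L^\infty(\Om)\cap W^{1,3}(\Om)$, so the linearized convection term is bounded from $\mathbf V$ to $L^2$. Difference quotients in time and maximal regularity give $u\in W^{2,p}_{loc}(T_0,T+1;L^2)$ for all $p<\infty$. As $u=0$ for $t\ge T$, \eqref{rate} follows.

We fix $\eta>0$ with $16\eta<\min(\alpha,1/10)$ and write
\[
\mu_\infty=\sup_{t\ge t_*-r/2}\|u(t)\|_{L^\infty},\qquad \mu_2=\sup_{t\ge t_*-r/2}\|u(t)\| .
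\]

\smallskip\noindent$\bullet$ \emph{The state is bounded by the source.} Let $\Xi=WU/\|U\|$, with $\Xi=0$ when $U=0$. By \eqref{carl1} and the Hahn--Banach theorem, there is $\Phi$ such that
\begin{equation}\label{dual}
\|\Phi/W\|_{L^2(J;\cH)}\le Cr^{3/2}m^{-1/2},\qquad \int_J(\Phi,\cL\widetilde U)=\int_J(\Xi,\widetilde U)
\end{equation}
for all $\widetilde U$ as in Proposition \ref{carl}. After multiplication by a cut-off function of time, $\Phi$ is a solution by transposition of a backward problem with an $L^2$ source. By uniqueness, it is a strong solution to $\cL^*\Phi=\Xi$ inside $J$.

Let $t\in\operatorname{supp}\chi$ and $h=r/m$. By \eqref{dual}, there is $t'\in(t+h/2,t+h)$ with $\|\Phi(t')\|\le CrW(t)$. Over a time $\tau\le1$, the backward evolution operator maps $\cH$ into $D(\cA^{4/5})$ with norm at most $C\tau^{-4/5}$. Also, $D(\cA^{4/5})\subset H^{8/5}\subset L^\infty\cap H^1$. Duhamel's formula on $(t,t')$ gives
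\[
\|\Phi(t)\|_{L^\infty}+\|\Phi(t)\|_{H^1}\le C\big(rh^{-4/5}+h^{1/5}\big)W(t)\le m\,r^{1/5}W(t).
\]
We take $\widetilde U=\chi U$ in \eqref{dual} and integrate the convection term by parts. This yields
\begin{equation}\label{XY}
X\le m\,r^{1/5}(Y+\mu_\infty X)+m^C\cR .
\end{equation}

\smallskip\noindent$\bullet$ \emph{The source is negligible compared with the state.} Let $Z$ be given by Proposition \ref{test}, applied to $\ev$ in case (a) and to $-\ev$ in case (b). By \eqref{Z1} and the sign condition,
\[
g\cdot Z\ge a\,(r/m)^{\iota-1}W|g|\qquad\text{in }(\Om\setminus\Om_\rho)\times J .
\]
Testing \eqref{diff} with $\chi Z$, we find
\[
\int_J\chi\,(g,Z)=\int_J\big(U,\ \chi\cL^*Z-\chi'Z-\chi(u\cdot\nabla)Z\big).
\]
Therefore, by \eqref{Z2},
\[
a\,(r/m)^{\iota-1}Y\le2m^2r^{-1}Y_\rho+\big(m^{-M}+m^2r^{-1}\mu_2\big)X+m^C\cR .
\]
We insert \eqref{wall} and fix $M$ large in terms of $\eta$. The result is
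\begin{equation}\label{YX}
Y\le\big(m^{-2}+m^4r^{-\iota}\mu_2\big)X+m^C\cR .
\end{equation}

\smallskip\noindent$\bullet$ \emph{A three-time inequality.} Suppose that
\begin{equation}\label{small}
m^5\big(\mu_\infty+r^{1/5-\iota}\mu_2\big)\le1/2 .
\end{equation}
Then \eqref{XY} and \eqref{YX} give $X+Y\le m^C\cR$. On the other hand,
\[
X+Y\ge W(t_*)\big(E(t_*)-E(t_*+r)\big).
\]
The ratios of $W(t_*-r/4)$ and $W(t_*+3r)$ to $W(t_*)$ are $(16/17)^{m+1/2}$ and $4^{m+1/2}$. Hence, for admissible $(r,m)$ satisfying \eqref{small},
\begin{equation}\label{three}
E(t_*)\le e^{-m/20}+e^{2m}E(t_*+r)^\beta .
\end{equation}
From now on, $r_0$ and $\delta$ in \eqref{adm} are fixed.

We first apply this with $t_*=T-r$ and $m=\lceil r^{-3\eta}\rceil$. For small $r$, \eqref{adm} holds, and \eqref{small} follows from \eqref{rate} and the choice of $\eta$. As $E(T)=0$, we get
\begin{equation}\label{flat}
E(T-r)\le\exp(-r^{-3\eta}/20).
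\end{equation}

\smallskip\noindent$\bullet$ \emph{Extinction would take an infinite time.} Assume for contradiction that $E(t)>0$ for all $t<T$. Put $\Lambda=100/\beta$. For large $j$, let $t_j$ be the last time at which $E=\exp(-\Lambda^j)$, and let $D_j=t_{j+1}-t_j$. Then $t_j\uparrow T$, and \eqref{flat} gives $\sum_{i\ge j}D_i=T-t_j\ge c\Lambda^{-j/(3\eta)}$. Consequently, there are arbitrarily large $j$ such that
\begin{equation}\label{start}
D_{j-1}\ge\Lambda^{-j/\eta}.
\end{equation}

For any large $j$ satisfying \eqref{start}, choose
\[
t_*=t_j,\qquad m=\lceil40\Lambda^j\rceil,\qquad r=\min\{D_{j-1},\ \delta'/j\},\qquad\text{where }\delta'=\frac{\delta}{2\log\Lambda}.
\]
Then $r\ge\Lambda^{-j/\eta}$ and \eqref{adm} holds. Since $u$ is H\"older continuous and $t_*-r/2\ge t_{j-1}$, interpolation gives
\[
\mu_\infty+\mu_2\le CE(t_{j-1})^c=C\exp(-c\Lambda^{j-1}).
\]
So \eqref{small} holds too. Now \eqref{three} implies $E(t_j+r)^\beta\ge\exp(-100\Lambda^j)$, that is, $E(t_j+r)\ge\exp(-\Lambda^{j+1})$. Thus
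\[
D_j\ge\min\{D_{j-1},\ \delta'/j\}.
\]
In particular, \eqref{start} holds for $j+1$, and by induction the last inequality holds for all larger indices. It follows that $jD_j$ is bounded below by a positive constant. Hence $\sum D_j=\infty$, which contradicts $t_j\le T$.
\end{proof}

To prove Theorem \ref{teo1}, let $T_*\le T$ be the smallest time such that $U=0$ on $[T_*,T]$ and $g=0$ a.e.\ on $(T_*,T)$. Since $g=0$ in $\Om_\rho$, \eqref{wall} is trivially true. If $T_*>0$, Proposition \ref{BU} applied on $(0,T_*)$ contradicts the minimality of $T_*$. Therefore $T_*=0$. \qed

\section{Proof of Theorem \ref{teo2}}\label{S4}

Suppose that the conclusion is false. Decreasing $T$ if necessary, we may assume that \eqref{goal} holds but that $(y,s)$ does not coincide with $(\oy,0)$ on any interval $(T-\eps,T)$.

The argument leading to \eqref{reg} shows that $y$ and $s$ are H\"older continuous for positive times. Hence $s$ is uniformly small for $t$ near $T$, and \eqref{even} applies to its values. The function $U=u=y-\oy$ solves \eqref{diff}, taken with $n=0$, for $g=F(s)$. Near $T$ we have $g\cdot\ev\ge a^2|g|$.

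The new difficulty is that $s$ diffuses out of $\cO$, so that $g$ does not vanish near the wall.

\begin{lemma}\label{tail}
The function $g=F(s)$ satisfies \eqref{wall}.
\end{lemma}

\begin{proof}
Extend $s$ by zero for $t>T$. No control acts in $\Om_{5\rho}$, so
\begin{equation}\label{ineq}
|s_t-\Delta s|\le C(|s|+|\nabla s|)\quad\text{in }\Om_{5\rho}\times J,\qquad s=0\quad\text{on }\partial\Om\times J .
\end{equation}
By H\"older continuity and the bound $|s|^k\le C|g|$, there is $\beta\in(0,1]$ such that $|s|^k\le CE(t)^\beta$ on $\Om_{4\rho}\times[t,\infty)$, for all $t$ near $T$. We use this $\beta$ in the definition of $\cR$.

Put $W_k=W^{1/k}$. At the times $t\in J$ at which $\chi(t)\ne1$, we then have
\begin{equation}\label{ends}
W_k|s|\le C\cR^{1/k}\qquad\text{in }\Om_{4\rho}.
\end{equation}
It follows that
\begin{equation}\label{Lk}
\|W_ks\|_{L^k(\Om_{4\rho}\times J)}\le C\big(Y^{1/k}+\cR^{1/k}\big).
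\end{equation}

Let $x\in\Om_{3\rho}$, $t\in\operatorname{supp}\chi$, $h=r/m$ and $Q_h=(B(x,\sqrt h)\cap\Om)\times(t-h,t)$. The weight $W_k$ changes by a bounded factor on $Q_h$. The local $W^{2,1}_p$ estimates for \eqref{ineq}, in the interior and at the boundary \cite[Chapter IV]{LSU}, give after rescaling
\begin{equation}\label{loc}
W_k(|s|+|\nabla s|)(x,t)\le m^{C_0}\|W_ks\|_{L^l(Q_h)},\qquad l\in\{2,k\},
\end{equation}
where $C_0$ depends only on $N$ and $\eta$. By \eqref{Lk}, the left-hand side is at most $Cm^{C_0}(Y^{1/k}+\cR^{1/k})$.

Choose smooth functions $\zeta$ and $\vartheta$ with values in $[0,1]$ such that
\[
\zeta=1\text{ in }\Om_{3\rho/2},\quad\zeta=0\text{ off }\Om_{2\rho},\qquad\vartheta=1\text{ in }\Om_{5\rho/2},\quad\vartheta=0\text{ off }\Om_{3\rho}.
\]
The function $q=\chi\vartheta s$ satisfies
\[
|q_t-\Delta q|\le C(|q|+|\nabla q|)+|\chi'|\vartheta|s|+C\chi(|s|+|\nabla s|)1_{\{5\rho/2\le d\le3\rho\}} .
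\]
We apply \eqref{carl2} to its components, with $\varrho=W_km^{M'\zeta}$. The first term on the right is absorbed for small $r$. The second is estimated by \eqref{ends}. The third is supported where $\zeta=0$ and is estimated by \eqref{loc}. Dividing by $m^{M'}$ and using \eqref{ends} once more, we get
\[
\|W_ks\|_{L^2(\Om_{3\rho/2}\times J)}\le Cm^{C_0-M'}Y^{1/k}+m^C\cR^{1/k}.
\]
Finally, \eqref{loc} with $l=2$ gives
\[
W_k|s|\le Cm^{2C_0-M'}Y^{1/k}+m^C\cR^{1/k}\qquad\text{in }\Om_\rho\times\operatorname{supp}\chi .
\]
Since $|g|\le C|s|^k$, we obtain \eqref{wall} by taking the $k$-th power and choosing $M'$ large.
\end{proof}

By Proposition \ref{BU}, $u$ and $F(s)$ vanish for $t$ close to $T$. By \eqref{even}, so does $s$. This contradiction proves Theorem \ref{teo2}. \qed

\section{Proof of Theorem \ref{teo3}}\label{S5}

Let $\cL_0$ denote the operator $\cL$ for $n=0$, that is, the Oseen operator along $\oy$. We will use three known results.

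\begin{itemize}
\item[(A)] \cite[Lemma 2.1]{HLZZ}. Let $B\Subset\cO$ be a ball, let $I\subset[0,T]$ be a closed interval of length $l\le1$, and let $u_0\in\mathbf H$. There is a symmetric tensor $S$, supported in $B\times I$ and smooth after extension by zero, such that the solution to $\cL_0u=-P\nabla\cdot S$ on $I$ starting from $u_0$ ends at $0$. It satisfies $\|S\|_{C^j}\le C_je^{C_j/l^4}\|u_0\|$ for every $j$.

\item[(B)] \cite[Theorem 1.5(ii)]{HLZZ}. From any $y_0\in\mathbf V$ and in any positive time, the final values of strong Navier--Stokes solutions with a force $g\ev$ are dense in $\mathbf V$. Here $g$ ranges over the smooth scalar functions compactly supported in $\cO$ and in time.

\item[(C)] \cite{DFGZ}. The equation $q_t-\Delta q+\oy\cdot\nabla q=w1_\cO$, with Dirichlet conditions, can be driven from $q_0$ to $0$ in any time $l\le1$ with $\|w\|_{L^\infty}\le e^{C/l}\|q_0\|$.
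\end{itemize}

By the curve selection lemma, there are analytic arcs issuing from $0$ on which $b$ is positive and negative, respectively. After reparametrization, we obtain analytic maps $\gamma_\pm$ and an integer $k\ge1$ such that
\begin{equation}\label{arcs}
\gamma_\pm(0)=0,\qquad b(\gamma_\pm(\varsigma))=\pm\varsigma^k\quad\text{for small }\varsigma\ge0 .
\end{equation}
Put $\nu=1/(200k)$, $u=y-\oy$ and $\mathcal N(t)=\|u(t)\|_{H^1}+\|s(t)\|_{H^1}+\|s(t)\|_{L^\infty}$.

\begin{lemma}\label{step}
Let $\eps>0$ be small enough and let $\tau=|\log\eps|^{-1/5}$. Suppose that $t_0+2\tau\le T$ and $\mathcal N(t_0)\le\eps$. Then there are a control $w$ and a solution on $(t_0,t_0+2\tau)$, with $v\equiv0$, such that
\[
\|w\|_{L^\infty}+\|s\|_{L^\infty}+\|(u,s)\|_{\cY}\le\eps^\nu,\qquad \mathcal N(t_0+2\tau)\le\eps^{1+\nu}.
\]
\end{lemma}

\begin{proof}
We write $A\lessapprox B$ if $A\le\eps^{-o(1)}B$ as $\eps\to0$, uniformly in $t_0$ and in the data. Thus $e^{C/\tau^4}\lessapprox1$. We use freely the small-data theory based on the estimate $\|(u\cdot\nabla)U\|_{L^2(L^2)}\le C\|u\|_\cY\|U\|_\cY$. The function $s$ will remain small in $L^\infty$, so we may assume that $F$ and $f$ have bounded first and second derivatives.

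\smallskip\noindent$\bullet$ \emph{Reduction of $s$.} Multiplication by $e^{-tf'(0)}$ decouples the linear system
\[
s_t-\Delta s+(\oy\cdot\nabla)s=f'(0)s+w1_\cO .
\]
By (C), it has a null control on $(t_0,t_0+\tau)$ with $\|w\|_{L^\infty}\lessapprox\eps$. We use this control in \eqref{sys}. Then $\|(u,s)\|_\cY\lessapprox\eps$ and, by the maximum principle, $\|s\|_{L^\infty}\lessapprox\eps$. The neglected terms are quadratic, so $\|s(t_0+\tau)\|_{H^1}\lessapprox\eps^2$.

We now move the origin of time to $t_0+\tau$. The remaining interval is $(0,\tau)$, and $u_0=u(0)$ satisfies $\|u_0\|_{H^1}\lessapprox\eps$.

\smallskip\noindent$\bullet$ \emph{Waves.} This step follows \cite[Proposition 3.2]{HLZZ}. Apply (A) on $[\tau/8,\tau/4]$, after a free linear evolution. We get $S$, with $\|S\|_{C^j}\lessapprox\eps$ for each $j$, such that the solution to $\cL_0u=-P\nabla\cdot S$, $u(0)=u_0$, vanishes at time $\tau$.

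Let $\{\omega_j\}_{j\ge1}$ be a finite union of orthonormal bases of $\R^N$ such that the tensors $\omega_j\otimes\omega_j$ span the symmetric matrices and no $\omega_j$ is parallel or orthogonal to $\ev$. The identity is a combination of these tensors with positive coefficients. Hence there are linear forms $\ell_j$, with $\ell_j(\mathrm{Id})>0$, such that $A=\sum\ell_j(A)\,\omega_j\otimes\omega_j$ for every symmetric $A$. Let $\xi_j$ be parallel to $\ev-(\ev\cdot\omega_j)\omega_j$, with $|\xi_j|=j$.

Take nonnegative $\vartheta_1,\vartheta_2\in C_c^\infty(\cO\times(0,\tau/2))$, with all derivatives $\lessapprox1$, such that $\vartheta_1=1$ on $\operatorname{supp}S$ and $\vartheta_2=1$ on $\operatorname{supp}\vartheta_1$. With $\lambda=\eps^{-4\nu}$, define
\begin{gather*}
a_j=\vartheta_1\sqrt{2\ell_j(\lambda^{1/2}\eps\,\mathrm{Id}+S)},\qquad
q=-\sum_j\frac{a_j\cos(\lambda\xi_j\cdot x+\lambda^2t)}{\lambda^2j^2\,(\ev\cdot\omega_j)},\\
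u^w=\ev\,\Delta q-\nabla(\ev\cdot\nabla q),\qquad g=(\partial_t-\Delta)\Delta q .
\end{gather*}
Each derivative of $a_j$ is $\lessapprox\lambda^{1/4}\eps^{1/2}$. The field $u^w$ is solenoidal, and
\begin{gather}
\Big|u^w-\sum_ja_j\omega_j\cos(\lambda\xi_j\cdot x+\lambda^2t)\Big|\lessapprox\lambda^{-3/4}\eps^{1/2},\qquad
\frac12\sum_ja_j^2\,\omega_j\otimes\omega_j=S+\lambda^{1/2}\eps\,\vartheta_1^2\,\mathrm{Id},\label{wave}\\
\cL_0u^w=P(g\ev+\mathbf r),\qquad \mathbf r=\nabla\cdot(\oy\otimes u^w+u^w\otimes\oy).\notag
\end{gather}
Moreover, $|\partial_t^j\nabla^ig|\lessapprox\lambda^{9/4+2j+i}\eps^{1/2}$.

\smallskip\noindent$\bullet$ \emph{Production of $g$ by buoyancy.} The equation $b(s)=g$ need not have a smooth solution, because $b'(0)$ may vanish. Instead, we alternate short pulses along the two arcs in \eqref{arcs}. Put
\[
\Gamma=\lambda^3\eps^{1/2},\qquad g_+=\vartheta_2^k(\Gamma+g),\qquad g_-=\vartheta_2^k\,\Gamma .
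\]
Then $g=g_+-g_-$, and the functions $g_\pm^{1/k}$ are smooth because $|g|\le\Gamma/2$. Let $\kappa_\pm\ge0$ be smooth $1$-periodic functions with disjoint supports and $\int_0^1\kappa_\pm^k=1$. Define
\[
s^c=\gamma_+\big(g_+^{1/k}\kappa_+(\lambda^6t)\big)+\gamma_-\big(g_-^{1/k}\kappa_-(\lambda^6t)\big).
\]
This function is supported in $\cO\times(0,\tau/2)$ and satisfies $\|s^c\|_{C^2}\lessapprox\lambda^{12}\Gamma^{1/k}\le\eps^{40\nu}$. By \eqref{arcs},
\begin{equation}\label{pulse}
b(s^c)-g=g_+\big(\kappa_+^k(\lambda^6t)-1\big)-g_-\big(\kappa_-^k(\lambda^6t)-1\big).
\end{equation}

We set $s=s^c+s^r$, where $y$ and $s^r$ solve the Navier--Stokes equations with force $b(s^c+s^r)\ev$ together with
\[
s^r_t-\Delta s^r+(y\cdot\nabla)s^r=f(s^r),\qquad s^r|_{\partial\Om}=0,\qquad s^r(0)=s(0).
\]
This is a small-data problem for $(u,s^r)$, and $\|u\|_\cY\lessapprox\Gamma$, $\|s^r\|_\cY\lessapprox\eps^2$, $\|s^r\|_{L^\infty}\lessapprox\eps$. Parabolic smoothing gives $\|s^r(\tau)\|_{L^\infty}\lessapprox\eps^2$. It also gives $|y|\le C$ on $\Om\times(0,\tau)$, since the force is uniformly small on $(-\tau,\tau)$. The corresponding control is
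\[
w=s^c_t-\Delta s^c+(y\cdot\nabla)s^c-f(s^c+s^r)+f(s^r).
\]
It is supported in $\cO$ and $\|w\|_{L^\infty}\lessapprox\eps^{40\nu}$. It only remains to estimate $u(\tau)$.

\smallskip\noindent$\bullet$ \emph{The final velocity.} Define $u_1$ and $u_2$ by
\[
\cL_0u_1=P(b(s^c)\ev),\quad u_1(0)=u_0;\qquad \cL_0u_2=-P\nabla\cdot(u_1\otimes u_1),\quad u_2(0)=0 .
\]
Then $\|u-u_1-u_2\|_\cY\lessapprox\Gamma^3+\eps^2\lessapprox\eps^{1+2\nu}$. We split $u_1=u^0+u^w+u^\sharp$. Here $u^0$ is the free linear evolution of $u_0$, and $u^\sharp$ starts from zero with force $(b(s^c)-g)\ev-\mathbf r$.

This force is a finite sum of terms $A(x,t)\kappa(\Lambda t)$, where $\kappa$ is periodic with mean zero and $A$ is supported in $0<t<\tau/2$. For $\mathbf r$, we have $\Lambda=\lambda^2$ and $|\partial_t^jA|\lessapprox\lambda^{5/4}\eps^{1/2}$. For the terms in \eqref{pulse}, we have $\Lambda=\lambda^6$ and $|\partial_t^jA|\lessapprox\lambda^{2j}\Gamma$. We test against an adjoint state with an $L^2$ source, which lies in $H^1(L^2)$, and integrate once by parts in time. This gives
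\begin{equation}\label{sharp}
\|u^\sharp\|_{L^2(\Om\times(0,\tau))}\lessapprox\lambda^{-3/4}\eps^{1/2}.
\end{equation}

Next, let $\varphi$ solve $\cL_0^*\varphi=0$ with a final datum of norm one in $\mathbf V'$ at time $t_1\in\{3\tau/4,\tau\}$. By parabolic smoothing, each derivative of $\varphi$ is bounded on $\overline\Om\times[0,t_1-\tau/4]$ by a power of $1/\tau$, and so is $\lessapprox1$. Take $t_1=3\tau/4$. Each integration by parts in time in $\iint A\cdot\varphi\,\kappa(\Lambda t)$ gains a factor $\lambda^{-2}$ or better. After a fixed number of them, we obtain $\|u^\sharp(3\tau/4)\|_{H^1}\le\eps^2$. Hence $\|u^\sharp\|_{\cY(3\tau/4,\tau)}\lessapprox\eps^2$ and $\|u_1\|_{\cY(3\tau/4,\tau)}\lessapprox\eps$. In particular, the times $t>3\tau/4$ contribute $\lessapprox\eps^2$ to $\|u_2(\tau)\|_{H^1}$.

Now take $t_1=\tau$. Up to errors $\lessapprox\lambda^{-1/2}\eps=\eps^{1+2\nu}$, we have
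\begin{align*}
\langle\varphi(\tau),u(\tau)\rangle&=(u_0,\varphi(0))+\int_0^{3\tau/4}\!\!\int_\Om(u_1\otimes u_1):\nabla\varphi\\
&=(u_0,\varphi(0))+\iint(u^w\otimes u^w):\nabla\varphi\\
&=(u_0,\varphi(0))+\iint S:\nabla\varphi .
\end{align*}
The second equality uses \eqref{sharp}. The third uses \eqref{wave}, the identity $\nabla\cdot\varphi=0$, and one integration by parts in $x$ in the oscillating terms, whose frequencies $\lambda(\xi_i\pm\xi_j)$ are nonzero. The last expression vanishes by the choice of $S$. Therefore $\|u(\tau)\|_{H^1}\lessapprox\eps^{1+2\nu}$, and the lemma is proved.
\end{proof}

We now apply Lemma \ref{step} successively with $\eps_j=\eps^{(1+\nu)^j}$, $j\ge0$. The lengths of the intervals add up to at most $C|\log\eps|^{-1/5}$, which is less than $T$ for small $\eps$. Since $\sum\eps_j^\nu<\infty$, the concatenation is a strong solution, and $\|w\|_{L^\infty}\le\eps^\nu$. At the limit time it equals $(\oy,0)$, and from then on we take $w=0$. This proves the local statement.

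Finally, assume that $b(\R^n)=\R$ and $s_0=0$. By (B), some force $g\ev$ with $g\in C_c^\infty(\cO\times(0,T/2))$ brings $y(T/2)$ as close as we wish to $\oy(T/2)$ in $\mathbf V$. The functions $b(s^c)$, with $s^c\in C_c^\infty(\cO\times(0,T/2))^n$, approximate every step function in $L^2$, and hence they approximate $g$. Strong solutions are stable under small $L^2$ changes of the force, so we may replace $g$ by such a function $b(s^c)$. The pair $(y,s^c)$ then solves \eqref{sys} with
\[
w=s^c_t-\Delta s^c+(y\cdot\nabla)s^c-f(s^c),
\]
which is bounded by \eqref{reg}. The local statement on $(T/2,T)$ completes the proof. \qed

\section{Final comments and questions}\label{S6}

\subsection{The role of the walls}\label{walls}

Suppose that $\overline{B(0,R)}\subset\cO$ and let $q=(R^2-|x|^2-2Nt)_+^4$. Then $q_t-\Delta q\le0$, $q(\cdot,0)\ne0$, and $q=0$ for $t\ge R^2/(2N)$. So a one-signed control does steer some nonzero states of the heat equation to zero.

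The Leray projection $y$ of $q\ev$ is tangent to $\partial\Om$ and irrotational near it. It solves the Stokes system with perfect slip conditions and the one-signed force $(q_t-\Delta q)\ev$. It is nonzero at $t=0$ and stops in finite time. Thus the linear mechanism behind Theorem \ref{teo1} depends on the boundary condition.

The assumption $\overline\cO\subset\Om$ cannot simply be dropped either. If $\cO=\Om$, any bounded force can be made to satisfy \eqref{cone}(a) by adding a large multiple of $\ev$, which only changes the pressure.

\subsection{Controls in $L^2$}

Suppose that $F$ and $f$ are globally Lipschitz, as in \cite{FS}. Suppose also that, besides \eqref{even}, $F(s)\cdot\ev\ge a|F(s)|>0$ for all $s\ne0$. An example is $F=|s|^2(1+|s|^2)^{-1}\ev$. Then Theorem \ref{teo2} holds for all $w\in L^2$ and all solutions in $\cY(0,T)$, bounded or not.

Indeed, $g=F(s)$ belongs to $L^\infty(0,T;L^2)$ and satisfies the sign condition everywhere. Lemma \ref{tail} uses the H\"older continuity and smallness of $s$ only in $\Om_{4\rho}$, where they follow from local regularity.

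\subsection{Other buoyancy laws}

Let $n\ge2$ and $F=b\,\ev$ with $b$ analytic. For isothermal targets, Theorems \ref{teo2} and \ref{teo3} decide the problem whenever the first nonzero homogeneous Taylor term of $b$ is definite or takes both signs. They leave open one-signed laws such as $s_1^2s_2^2$, for which we do not know whether \eqref{wall} holds. They also do not address the question of \cite[Section 6.2]{FS} for non-isothermal targets.

\subsection{Weaker solutions and forces}

We used $g\in L^\infty(0,T;L^2)$ and the regularity of strong solutions to obtain \eqref{reg} and \eqref{rate}. We do not know whether Theorem \ref{teo1} extends to controls that are merely in $L^2(Q)$. An extension to three-dimensional Leray--Hopf solutions would have to rule out, even for zero controls, that a singular solution merges with a smooth one.

\section{Appendix}

We prove Proposition \ref{carl}. All norms and scalar products are those of $L^2(\Om\times J)$.

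\smallskip\noindent$\bullet$ \textsc{Proof of \eqref{carl2}.} Put $\kappa=M\log m$ and $\ell(t)=(m+1/2)/(k\sigma)$. Then $\ell$ is comparable to $m/r$, $\ell'$ is comparable to $m/r^2$, and $\kappa r\le M\delta$. For $\phi=\varrho q$,
\[
\varrho(q_t-\Delta q)=\mathsf S\phi+\mathsf K\phi+(\kappa\Delta\zeta-\kappa^2|\nabla\zeta|^2)\phi,
\]
where $\mathsf S=-\Delta-\ell$ and $\mathsf K=\partial_t+2\kappa\nabla\zeta\cdot\nabla$. Let $D^2=\|\mathsf S\phi\|^2+mr^{-2}\|\phi\|^2$. First,
\begin{equation}\label{grad}
\|\nabla\phi\|^2+(\ell\phi,\phi)=(\mathsf S\phi,\phi)+2(\ell\phi,\phi)\le CrD^2 .
\end{equation}
Next, $2(\mathsf S\phi,\phi_t)=(\ell'\phi,\phi)$. Since $\nabla\zeta=0$ near $\partial\Om$, we also have
\[
(\mathsf S\phi,\nabla\zeta\cdot\nabla\phi)=\iint\Big(\nabla^2\zeta(\nabla\phi,\nabla\phi)-\tfrac12\Delta\zeta\,|\nabla\phi|^2+\tfrac12\ell\,\Delta\zeta\,\phi^2\Big),
\]
which is at most $CrD^2$ in absolute value by \eqref{grad}. Hence, for small $\delta$,
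\[
\|\mathsf S\phi+\mathsf K\phi\|^2\ge\|\mathsf S\phi\|^2+2(\mathsf S\phi,\mathsf K\phi)\ge(c-C\kappa r)D^2\ge\tfrac c2D^2 .
\]
The zero-order term has norm at most $C(\log m)^2m^{-1/2}rD$ and can be absorbed. Together with \eqref{grad}, this gives
\begin{equation}\label{last}
m^{1/2}r^{-1}\|\phi\|+r^{-1/2}\|\nabla\phi\|\le C\|\varrho(q_t-\Delta q)\| .
\end{equation}
As $\varrho|\nabla q|\le|\nabla\phi|+C\kappa|\phi|$, we obtain \eqref{carl2}.

\smallskip\noindent$\bullet$ \textsc{Proof of \eqref{carl1}.} For $k=1$ and $\kappa=0$, the computation above uses only that $-\Delta$ is self-adjoint and nonnegative. It therefore applies to $\cA$, and \eqref{last} becomes
\[
m^{1/2}r^{-1}\|W\widetilde U\|+r^{-1/2}\|W\cA^{1/2}\widetilde U\|\le C\|W(\widetilde U_t+\cA\widetilde U)\| .
\]
Since $\|W\mathcal B\widetilde U\|\le C\|W\cA^{1/2}\widetilde U\|$, the lower-order term is absorbed for small $r$. \qed

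\begin{thebibliography}{99}

\bibitem{Br} R.~F. Brammer, \emph{Controllability in linear autonomous systems with positive controllers}, SIAM J. Control \textbf{10} (1972), 339--353.

\bibitem{Ca} N. Carre\~no, \emph{Local controllability of the $N$-dimensional Boussinesq system with $N-1$ scalar controls in an arbitrary control domain}, Math. Control Relat. Fields \textbf{2} (2012), 361--382.

\bibitem{CGR} J.-M. Coron, S. Guerrero and L. Rosier, \emph{Null controllability of a parabolic system with a cubic coupling term}, SIAM J. Control Optim. \textbf{48} (2010), 5629--5653.

\bibitem{CL} J.-M. Coron and P. Lissy, \emph{Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components}, Invent. Math. \textbf{198} (2014), 833--880.

\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and E. Zuazua, \emph{On the controllability of parabolic systems with a nonlinear term involving the state and the gradient}, SIAM J. Control Optim. \textbf{41} (2002), 798--819.

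\bibitem{ESS} L. Escauriaza, G. Seregin and V. \v Sver\'ak, \emph{Backward uniqueness for parabolic equations}, Arch. Ration. Mech. Anal. \textbf{169} (2003), 147--157.

\bibitem{FGIP} E. Fern\'andez-Cara, S. Guerrero, O.~Yu. Imanuvilov and J.-P. Puel, \emph{Some controllability results for the $N$-dimensional Navier--Stokes and Boussinesq systems with $N-1$ scalar controls}, SIAM J. Control Optim. \textbf{45} (2006), 146--173.

\bibitem{FS} E. Fern\'andez-Cara and D.~A. Souza, \emph{On the control of some coupled systems of the Boussinesq kind with few controls}, Math. Control Relat. Fields \textbf{2} (2012), 121--140; arXiv:2402.06269.

\bibitem{HS} V. Hern\'andez-Santamar\'ia, \emph{A Lebeau--Robbiano approach to the controllability of the Boussinesq system with a reduced number of controls}, preprint, arXiv:2608.12815.

\bibitem{HLZ} F. Huang, Z. Liu and Y. Zhuo, \emph{Global controllability of the Navier--Stokes equations with no-slip walls}, preprint, arXiv:2612.21185.

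\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang and Y. Zhuo, \emph{Global controllability of the Navier--Stokes equations with a scalar control}, preprint, arXiv:2612.48905.

\bibitem{In} J. Indritz, \emph{An inequality for Hermite polynomials}, Proc. Amer. Math. Soc. \textbf{12} (1961), 981--983.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., Providence, 1968.

\bibitem{LM} J.-L. Lions and B. Malgrange, \emph{Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques}, Math. Scand. \textbf{8} (1960), 277--286.

\bibitem{PZ} D. Pighin and E. Zuazua, \emph{Controllability under positivity constraints of semilinear heat equations}, Math. Control Relat. Fields \textbf{8} (2018), 935--964.

\bibitem{Ve} G. Veronis, \emph{Penetrative convection}, Astrophys. J. \textbf{137} (1963), 641--663.

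\end{thebibliography}

\end{document}
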